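# Sharp Comparison of Stochastic and Deterministic Ensemble Kalman Updates Under Wild Forecast Outliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lei, Bickel and Snyder showed that an infinitesimal amount of very wild Gaussian contamination disturbs the stochastic ensemble Kalman filter less than the deterministic one. This work makes the comparison quantitative, for every contamination fraction $0<r\le1/2$ and for non-Gaussian outliers of finite variance. We consider one analysis step with an infinite ensemble and linear Gaussian observations. Bias is measured by the expected squared $L_2$ distance from the uncontaminated posterior.

Once the mean square size $\tau$ of the outliers exceeds a constant $C$, the ratio of the stochastic to the deterministic bias is at most
$$\frac{8\rho}{8\rho+3}\,\min\Big\{1+\frac C\tau,\ \frac{C}{\sqrt{r\tau}}\Big\}$$
for every choice of square root, where $\rho$ is a noise-to-signal ratio. The leading factor and both rates are optimal. For additive outliers whose errors lie in a subspace on which the observation matrix is injective, $C$ is an absolute constant. For arbitrary outliers and a fully observed state, $C$ depends on the dimension and on a bound for $\rho$. In the latter setting the worst-case bias is infinite for the deterministic filter. It is finite for the stochastic filter, and we compute it exactly for small $r$.

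## 1. Introduction

The ensemble Kalman filter (EnKF; Evensen 1994) is a standard method of data assimilation, and its analysis step comes in two main forms. The stochastic form moves each member toward a randomly perturbed observation (Burgers et al. 1998). The deterministic, or square-root, form applies one affine map to all members (Tippett et al. 2003). With an infinite ensemble and a linear Gaussian observation, both are exact for a Gaussian forecast. They react differently to outliers. In experiments, the deterministic filter can produce a tight cluster with a few distant members, while the stochastic filter does not (Lawson and Hansen 2004; Amezcua et al. 2012).

Lei, Bickel and Snyder (2010), henceforth LBS, studied this difference with the tools of robust statistics. They replaced a fraction $r$ of a Gaussian forecast by $N(t,S)$, differentiated the updated density at $r=0$, and called a filter stable when this derivative is small in mean square. Their main result (Theorem 2 of their manuscript) concerns the ratio of the stochastic to the deterministic sensitivity. Its limit lies in $(0,1)$ as $t$ or $S$ grows, and is zero as the observation covariance $R$ vanishes. The contamination is infinitesimal and Gaussian, the state is fully observed, and one parameter moves at a time. Their Remark 4 leaves the joint effect of $t$, $S$ and $R$ open.

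Later theory has mostly addressed other questions. Carrillo et al. (2024) and Calvello et al. (2024) bound the error of the stochastic filter in near-Gaussian and near-linear models. Hoffmann et al. (2026) show that it forgets a non-Gaussian initial condition in linear detectable models. Jorgensen and Marzouk (2025) characterize the distributions for which the stochastic update is exact, and show that it is generically the only exact affine update on them. Duran-Martin et al. (2024) and Reimann and Reich (2026) treat outliers in the observations. To our knowledge, the LBS theorem remains the best comparison of the two filters under forecast contamination.

We keep the LBS criterion and replace their limits by the inequality in the abstract, which holds jointly in $r$, the outlier distribution and $R$. It covers arbitrary outliers of finite variance under full observation, and additive outliers in observable directions under partial observation. It shows that the optimal constant in the LBS comparison is $8\rho/(8\rho+3)$. It also shows that the infinitesimal analysis understates the difference: for each fixed $r$, the ratio tends to zero as the outliers become wild. We further give a dimension-free threshold beyond which the stochastic filter wins against additive outliers, and its exact maximum bias under full observation and small $r$.

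Section 2 defines the filters. Section 3 describes the contamination model and states the results, and Section 4 gives two examples. The proofs are in the appendices.

## 2. The two filters

### *a. The Gaussian model*

Let $y=Hx+\epsilon$, where $x\in\mathbb R^p$, $y\in\mathbb R^q$, and $\epsilon\sim N(0,R)$ is independent of $x$, with $R$ positive definite. The ideal forecast is a nondegenerate Gaussian. After an affine change of coordinates it is $F=N(0,I)$. Put
$$V=HH^{\mathsf T}+R,\quad \Omega=H^{\mathsf T}R^{-1}H,\quad K_0=H^{\mathsf T}V^{-1},\quad B_0=I-K_0H=(I+\Omega)^{-1}.$$
Then $y\sim N(0,V)$, and the posterior is $N(K_0y,B_0)$, with density $f_0(\cdot|y)$.

We write $\phi_{\mu,S}$ for the density of $N(\mu,S)$, and $\phi=\phi_{0,I}$. The symbols $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ denote the spectral and Frobenius norms, and $\preceq$ denotes the positive semidefinite order.

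### *b. The large-ensemble updates*

Suppose the members are drawn from a distribution with mean $\mu$ and positive definite covariance $P$. Put
$$V_P=HPH^{\mathsf T}+R,\quad K=PH^{\mathsf T}V_P^{-1},\quad B=I-KH,\quad P^{\rm a}=BP=(P^{-1}+\Omega)^{-1}.$$
Recall that $K=P^{\rm a}H^{\mathsf T}R^{-1}$. In the large-ensemble limit (LBS, Appendix A), a member $x^{\rm f}$ is sent to
$$x_{\rm s}^{\rm a}=Bx^{\rm f}+K(y+\epsilon'),\tag{STO}$$
where $\epsilon'\sim N(0,R)$ is independent, or to
$$x_{\rm d}^{\rm a}=B\mu+Ky+A(x^{\rm f}-\mu),\qquad A=(P^{\rm a})^{1/2}UP^{-1/2}.\tag{DET}$$
The orthogonal matrix $U$ may depend on the forecast distribution, but not on $y$. Every solution of $APA^{\mathsf T}=P^{\rm a}$ has this form.

## 3. Comparing the filters at finite contamination

### *a. Intuition and the contamination model*

The members are drawn from the gross error model of Huber (1964),
$$F_r=(1-r)F+rG,\qquad 0<r\le1/2.\tag{1}$$
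Throughout, $G$ has mean $t$ and a finite second moment matrix $M=E_G\,xx^{\mathsf T}$. Hence $\mu=rt$ and
$$P=(1-r)I+rM-r^2tt^{\mathsf T}\succeq(1-r)(I+rM).\tag{2}$$

Consider a directly observed scalar state. Wild outliers make $P$ huge, so $K\approx1$ and $P^{\rm a}\approx R$. The stochastic filter then nearly discards the forecast and returns $N(y,R)$, which is wasteful but reasonable. The deterministic filter reaches the same variance by shrinking all anomalies by about $(R/P)^{1/2}$. The good members collapse almost to a point, and the outliers supply the spread.

We call $G$ *additive*, following the terminology used for time series, if it is the law of $x+e$, where $x\sim F$ and the gross error $e$ is independent of $x$. Every $N(t,S)$ with $S\succeq I$ is additive. We consider two cases, each with a subspace $\mathcal E$.

- **Case I.** $G$ is additive, and $e$ takes values in a nonzero subspace $\mathcal E$ on which $H$ is injective. Otherwise $H$ is arbitrary.
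- **Case II.** $G$ is arbitrary, $H=I$ and $\mathcal E=\mathbb R^p$.

Case II contains the LBS model. It also covers every injective $H$, since the posterior and both updates are unchanged when $(y,H,R)$ is replaced by $(\Omega^{-1}H^{\mathsf T}R^{-1}y,\,I,\,\Omega^{-1})$.

The size of the outliers and the quality of the observation are measured by
$$\tau=\operatorname{tr}\big[H^{\mathsf T}V^{-1}H(M-I)\big],\qquad \beta=\max_{v\in\mathcal E,\,|v|=1}v^{\mathsf T}B_0v,\qquad \rho=\frac{\beta}{1-\beta}.\tag{3}$$
For additive outliers, $\tau=E|V^{-1/2}He|^2$ is the mean square gross error in units of the innovation. Injectivity on $\mathcal E$ gives $0<\beta<1$. In Case II, $\rho=\|R\|_2$. We set
$$\theta=\frac{8\rho}{8\rho+3}.$$

### *b. The robustness criterion*

For functions on $\mathbb R^p$, let $\|h\|=\|h\|_{L_2}/\|\phi_{0,B_0}\|_{L_2}$, with inner product $\langle\cdot,\cdot\rangle$. Let $f_{{\rm s},r}$ and $f_{{\rm d},r}$ be the densities of (STO) and (DET) under (1). The two biases are
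$$D_{\rm s}=E_y\|f_{{\rm s},r}(\cdot|y)-f_0(\cdot|y)\|^2,\qquad D_{\rm d}=E_y\|f_{{\rm d},r}(\cdot|y)-f_0(\cdot|y)\|^2,\tag{4}$$
where $y\sim N(0,V)$. A bias is infinite if the update has no square integrable density.

As in LBS, the reference is the uncontaminated posterior, so the outliers are treated as defects of the ensemble. For Gaussian $G$ and fixed $U$, the sensitivities in their equations (10) and (11) are $\|\phi_{0,B_0}\|_{L_2}^2\lim_{r\to0}D/r^2$. Their ratio is therefore $\lim_{r\to0}D_{\rm s}/D_{\rm d}$, and any bound uniform in $r$ applies to it.

### *c. Analytical results*

**Theorem 1.** *Assume Case I or Case II.*

*(i) There is a constant $C$ such that, whenever $\tau\ge C$,*
$$\frac{D_{\rm s}}{D_{\rm d}}\le\theta\,\min\Big\{1+\frac C\tau,\ \frac C{\sqrt{r\tau}}\Big\}\tag{5}$$
*for all $0<r\le1/2$ and all $U$. In Case I, $C$ is absolute. In Case II, it depends only on $p$ and an upper bound for $\|R\|_2$.*

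*(ii) Fix $H$, $R$ and $\mathcal E$. Let $G=N(t,I)$, with $t$ a multiple of a fixed maximizer in (3). There are a matrix $U$ and a number $c_\rho>0$ such that*
$$\lim_{r\to0}\frac{D_{\rm s}}{D_{\rm d}}=\theta+\frac{c_\rho+o(1)}\tau\qquad\text{as }|t|\to\infty.$$

*(iii) For the same $G$ and every $U$, $D_{\rm s}/D_{\rm d}\ge\theta/(144\sqrt{r\tau})$ whenever $r\tau\ge1$.*

*Proof.* See Appendix B. □

In particular, for $H=I$ and every $p$ and $R$,
$$\lim_{L\to\infty}\ \sup_{0<r\le1/2}\ \sup_{U}\ \sup_{G:\,\tau\ge L}\ \frac{D_{\rm s}}{D_{\rm d}}=\frac{8\|R\|_2}{8\|R\|_2+3}.$$
This sharpens the bound "less than one" in parts (i) and (ii) of the LBS theorem, and makes it uniform in the amount and shape of the contamination. The second term of (5) takes over when $r\tau$ is large, that is, when the outliers dominate the innovation covariance in some direction or inflate it in many. A derivative at $r=0$ cannot see this regime.

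The main step of the proof is Lemma 7. It shows that an error in the gain always forces a proportionate distortion of the good members in the deterministic filter, whichever square root is used.

For accurate observations, the outliers need not be wild.

**Theorem 2.** *Assume Case II. Suppose that no $F_r$ with $0<r\le1/2$ is Gaussian, and that $G$ does not have a density equal to $\phi$ times a polynomial of degree at most two. Then there is a constant $C_G$ such that*
$$D_{\rm s}/D_{\rm d}\le C_G\|R\|_2$$
*for all $\|R\|_2\le1$, all $0<r\le1/2$ and all $U$.*

*Proof.* See Appendix B. □

Every nondegenerate Gaussian $G\ne F$ satisfies the hypotheses. Theorem 2 thus adds a rate, and uniformity in $r$ and $U$, to the comparison in part (iii) of the LBS theorem.

*Remark 3.* That part also asserts that the stochastic sensitivity diverges as $R\to0$. This needs a restriction. For $R=\rho I$, inequality (B4) below shows that the sensitivity is $O(\rho^{1-p/2})$, which is bounded when $p\le2$.

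If we ask only which filter is better, additive outliers admit an explicit threshold that involves neither the dimension nor the observation model.

**Theorem 4.** *Let $G$ be additive, and let $H$, $R$ and $U$ be arbitrary. Then $D_{\rm s}<D_{\rm d}$ whenever*
$$\tau\ge\tau_0(r):=\frac1{r(1-r)}\bigg[\Big(\frac{1+\sqrt2\,r}{1-r}\Big)^4-1\bigg].$$
*As $r\to0$, $\tau_0(r)\to4+4\sqrt2<9.66$. Conversely, there is an example with additive Gaussian $G$, $U=I$ and $\tau=9.64$ in which $D_{\rm d}<D_{\rm s}$ for all sufficiently small $r$.*

*Proof.* See Appendix B. □

Some condition on the size of the outliers is therefore necessary, and for small $r$ this one is nearly the best possible.

### *d. The maximum bias*

LBS showed that the sensitivities of both filters are unbounded over $G$. The biases themselves behave differently.

**Theorem 5.** *Assume Case II, and put $D^*=1-\det(I+R)^{-1/2}$.*

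*(i) For every $0<r\le1/2$ and every rule for choosing $U$,*
$$\sup_GD_{\rm d}=\infty,\qquad D^*\le\sup_GD_{\rm s}\le D^*+2p\rho(1+2\rho)^p\,r.$$

*(ii) If $r\le\min\{1/3,(1+2\rho)^{-p-2}\}$, then $\sup_GD_{\rm s}=D^*$.*

*Proof.* See Appendix B. □

The number $D^*$ is the bias of $N(y,R)$. Under the condition in (ii), no contamination can make the stochastic filter worse than ignoring the forecast. Its maximum bias does not tend to zero with $r$, which is consistent with its unbounded sensitivity.

## 4. Examples

### *a. A scalar state*

Take $H=1$, $R=\rho$ and $G=N(t,1)$. Let $r\to0$ with $r\tau\to w>0$, and put $\zeta=w/(1+w)$. Lemma 6 and (A1) give
$$D_{\rm s}\to1-\frac1{\sqrt{1+\rho\zeta^2}},\qquad D_{\rm d}\to1+\frac1{\sqrt{1-\zeta}}-\frac{2\sqrt2}{\sqrt{2-\zeta+\rho\zeta^2}}.$$
Table 1 evaluates the ratio. The column $w\to0$ is the regime of LBS and equals $\theta$.

TABLE 1. Limiting values of $D_{\rm s}/D_{\rm d}$ for a scalar state.

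| | $w\to0$ | $w=1$ | $w=9$ | $w=99$ |
|---|---|---|---|---|
| $\rho=1/4$ | 0.40 | 0.20 | 0.05 | 0.01 |
| $\rho=1$ | 0.73 | 0.38 | 0.12 | 0.03 |
| $\rho=4$ | 0.91 | 0.47 | 0.18 | 0.06 |

### *b. A partially observed state*

Take $p=2$, $H=(1,0)$, $R=1$ and $e=(s,s)^{\mathsf T}$. Then $\tau=s^2/2$, $\beta=3/4$ and $\theta=8/9$. Since $\tau_0(0.05)<13$, Theorem 4 shows that at 5% contamination the stochastic filter beats every update (DET) once $|s|\ge5.1$.

## 5. Conclusion

In Cases I and II, wild outliers reduce the ratio of the stochastic to the deterministic bias asymptotically to at most $8\rho/(8\rho+3)$. When $r\tau$ is large, the ratio falls by a further factor of order $(r\tau)^{-1/2}$. Neither bound can be improved, and no choice of square root avoids them. Under full observation, only the stochastic filter has a finite maximum bias.

These results concern one analysis step, an infinite ensemble and the $L_2$ criterion. They do not account for the sampling noise that perturbed observations add to a small ensemble, or for the effect of outliers over many cycles.

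## APPENDIX A

## Distances between the updated densities

The identity $\int\phi_{\mu,S}\phi_{\mu',S'}=\phi_{0,S+S'}(\mu-\mu')$ gives
$$\|\phi_{\mu,S}\|^2=\Big(\frac{\det B_0}{\det S}\Big)^{1/2},\qquad \langle\phi_{\mu,S},\phi_{\mu',S'}\rangle\le\Big(\frac{\det B_0}{\det\frac12(S+S')}\Big)^{1/2},\tag{A1}$$
with equality when $\mu=\mu'$. Together with $1-e^{-s}\le s$, it also gives
$$\|\phi_{\mu,S}-\phi_{\mu',S}\|^2\le\tfrac12\|\phi_{0,S}\|^2\,|S^{-1/2}(\mu-\mu')|^2.\tag{A2}$$

Put $W=P-I$, $Q=P^{-1}$ and
$$Z=I-V^{1/2}V_P^{-1}V^{1/2}=V^{-1/2}HWH^{\mathsf T}V_P^{-1}V^{1/2}.$$
Let $\zeta_i$ be the eigenvalues of the symmetric matrix $Z$, and let $u=\sum|\zeta_i|$. Since $V_P\succeq(1-r)V$, we have $-2r\le\zeta_i<1$.

For additive $G$,
$$r(1-r)\,Eee^{\mathsf T}\preceq W\preceq r\,Eee^{\mathsf T}.\tag{A3}$$
In that case $V_P\succeq V$, all $\zeta_i\ge0$, and $u=\operatorname{tr}(V_P^{-1}HWH^{\mathsf T})\le r\tau$.

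In Cases I and II the range of $W$ lies in $\mathcal E$, and (3) says that
$$v^{\mathsf T}B_0v\le\rho\,v^{\mathsf T}H^{\mathsf T}V^{-1}Hv\qquad(v\in\mathcal E).\tag{A4}$$

The laws of $x^{\rm a}_{\rm s}-Ky$ and $x^{\rm a}_{\rm d}-Ky$ do not depend on $y$. They are
$$h_{\rm s}=(1-r)\gamma+rg_{\rm s},\qquad h_{\rm d}=(1-r)\gamma_{\rm d}+rg_{\rm d},$$
where $g_{\rm s}$ and $g_{\rm d}$ are the corresponding laws for a member drawn from $G$, and
$$\gamma=\phi_{0,\Sigma},\qquad\Sigma=BB^{\mathsf T}+KRK^{\mathsf T},\qquad\gamma_{\rm d}=\phi_{r(B-A)t,\,AA^{\mathsf T}}.$$
Define
$$a=\|\gamma_{\rm d}\|,\quad b=\|\gamma\|,\quad\Delta=\|\gamma_{\rm d}-\gamma\|,\quad\delta_{\rm s}=\|h_{\rm s}-\gamma\|=r\|g_{\rm s}-\gamma\|,\quad\delta_{\rm d}=\|h_{\rm d}-\gamma\|.$$
For additive $G$, the densities $g_{\rm s}$ and $g_{\rm d}$ are mixtures of translates of $\gamma$ and $\gamma_{\rm d}$. Thus $\|g_{\rm s}\|\le b$ and $\|g_{\rm d}\|\le a$. As all these functions are positive,
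$$\|g_{\rm s}-\gamma\|<\sqrt2\,b,\qquad\|g_{\rm d}-\gamma_{\rm d}\|<\sqrt2\,a.\tag{A5}$$

The first lemma rests on two known ideas. One is the bias–variance decomposition of a quadratic score (cf. Murphy 1973). The other is that perturbed observations reproduce the error of the analysis mean, averaged over the observation (Burgers et al. 1998; see also Hodyss and Campbell 2013).

**Lemma 6.** *For all $H$ and $G$, we have $b\le1$ and*
$$D_{\rm s}=1-b^2+\delta_{\rm s}^2,\qquad D_{\rm d}=1-b^2+\delta_{\rm d}^2,\tag{A6}$$
$$a^4=\frac{\det V_P}{\det V}=\prod_i(1-\zeta_i)^{-1},\qquad\delta_{\rm d}\ge(1-r)a-1.\tag{A7}$$
*In Cases I and II,*
$$1-b^2\le\frac\rho2\sum_i\zeta_i^2.\tag{A8}$$
*If $H=I$, then*
$$B_0^{-1/2}(K-K_0)V^{1/2}=R^{1/2}Z,\qquad b^{-4}=\det(I+R^{1/2}Z^2R^{1/2}).\tag{A9}$$

*Proof.* For $x\sim F$ we have $Bx-K\epsilon=(x-K_0y)+(K_0-K)y$, and the two terms on the right are independent. Hence
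$$\Sigma=B_0+(K-K_0)V(K-K_0)^{\mathsf T},\tag{A10}$$
and the random function $\psi_y=\phi_{(K_0-K)y,B_0}$ has mean $\gamma$. Since $\|\psi_y\|=1$, it follows that $E_y\|\psi_y-\gamma\|^2=1-b^2$. Translating by $Ky$ in (4) writes each bias as $E_y\|h-\psi_y\|^2$, with $h=h_{\rm s}$ or $h_{\rm d}$. This gives (A6) and $b\le1$.

Next, $\det(AA^{\mathsf T})=\det B=\det R/\det V_P$ and $\det B_0=\det R/\det V$. These give the formula for $a$. Positivity gives $\|h_{\rm d}\|\ge(1-r)a$, which proves the rest of (A7).

Direct multiplication shows that
$$K-K_0=B_0WH^{\mathsf T}V_P^{-1}.\tag{A11}$$
By (A4), $WB_0W\preceq\rho\,WH^{\mathsf T}V^{-1}HW$. Therefore
$$\operatorname{tr}(B_0^{-1}\Sigma-I)=\operatorname{tr}\big(V^{1/2}V_P^{-1}HWB_0WH^{\mathsf T}V_P^{-1}V^{1/2}\big)\le\rho\|Z\|_{\rm F}^2.\tag{A12}$$
Now (A8) follows from $1-b^2\le\frac12\log\det(B_0^{-1}\Sigma)\le\frac12\operatorname{tr}(B_0^{-1}\Sigma-I)$.

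If $H=I$, then $B_0=RV^{-1}$ and $K=I-RV^{-1/2}(I-Z)V^{-1/2}$. With (A10), these give (A9). □

The next proof uses the inequalities of Fiedler (1971). If $X$ and $Y$ are positive semidefinite $p\times p$ matrices with increasingly ordered eigenvalues $x_i$ and $y_i$, then
$$\prod_i(x_i+y_i)\le\det(X+Y)\le\prod_i(x_i+y_{p+1-i}).\tag{A13}$$
Below, $C_p$ denotes constants that depend only on $p$.

**Lemma 7.** *Define $\xi\ge0$ by $1-b^2=8\rho\xi^2$. For every $U$, we have $\Delta\ge\sqrt3\,\xi$ in Case I, and $\Delta\ge\sqrt3\,\xi-C_pr$ in Case II.*

*Proof.* Write $\Delta^2=a^2+b^2-2abc$, where $c=\langle\gamma,\gamma_{\rm d}\rangle/(ab)$. We bound $a$ from below and $c$ from above.

*Step 1: the length.* By (A8), $4\xi\le(\sum\zeta_i^2)^{1/2}\le u$. By (A7), $4\log a\ge\sum\zeta_i$. The last sum equals $u$ in Case I and is at least $u-4pr$ in Case II. Thus $\log a\ge\xi$ in Case I, and $\log a\ge\xi-pr$ in Case II.

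*Step 2: the angle.* We have $\Sigma=P^{\rm a}(Q^2+\Omega)P^{\rm a}$. Multiplication by $(P^{\rm a})^{-1/2}$ on both sides turns $AA^{\mathsf T}$ into $UQU^{\mathsf T}$, and turns $\Sigma$ into
$$\Sigma'=I-(P^{\rm a})^{1/2}(Q-Q^2)(P^{\rm a})^{1/2}.$$
Let $\lambda_i$ and $\sigma_i$ be the increasingly ordered eigenvalues of $Q$ and $\Sigma'$. They are positive. Define $\eta\in\mathbb R^p$ by
$$\eta_i=\frac{\sigma_i-\lambda_i}{2\sqrt{\sigma_i\lambda_i}}=\sinh\Big(\frac12\log\frac{\sigma_i}{\lambda_i}\Big).$$
By (A1) and the lower bound in (A13),
$$c^{-4}\ge\frac{\big[\det\frac12(\Sigma'+UQU^{\mathsf T})\big]^2}{\det\Sigma'\,\det Q}\ge\prod_i(1+\eta_i^2)\ge1+|\eta|^2.\tag{A14}$$

*Step 3: if $W\succeq0$ has its range in $\mathcal E$, then $|\eta|\ge2\xi$.* This statement involves only the matrices $P$, $H$ and $R$. Let $\Pi$ be the orthogonal projection onto $\mathcal E$, and put
$$J=I-Q\succeq0,\qquad Y=(JQ)^{1/2}P^{\rm a}(JQ)^{1/2}.$$
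The matrices $J$, $Q$ and $\Pi$ commute, and $\Pi J=J$. The eigenvalues of $Y$, in decreasing order, are $1-\sigma_i$. In particular $\sigma_i\le1$.

For $X\succeq0$ and positive definite $S$, the inequality $X^{1/2}SX^{1/2}\preceq\beta I$ is equivalent to $X\preceq\beta S^{-1}$. By (3), $\Pi B_0\Pi\preceq\beta I$, so $B_0^{-1}\succeq\Pi/\beta$. Hence
$$(P^{\rm a})^{-1}=B_0^{-1}-J\succeq(\Pi-J)/\beta=\Pi Q/\beta.$$
The same equivalence gives $(\Pi Q)^{1/2}P^{\rm a}(\Pi Q)^{1/2}\preceq\beta I$. Multiplying by $J^{1/2}$ on both sides, we obtain $Y\preceq\beta J$. Thus $1-\sigma_i\le\beta(1-\lambda_i)$, or equivalently
$$0\le1-\sigma_i\le\rho(\sigma_i-\lambda_i).\tag{A15}$$

Since $B_0^{-1}=(P^{\rm a})^{-1}+J$,
$$b^{-4}=\det\Sigma'\,\det(I+P^{\rm a}J)=\det\Sigma'\,\frac{\det(Q+Y)}{\det Q}.$$
The upper bound in (A13), followed by (A15) and $\sigma_i\le1$, yields
$$b^{-4}\le\prod_i\frac{\sigma_i(\lambda_i+1-\sigma_i)}{\lambda_i}=\prod_i\Big(1+\frac{(1-\sigma_i)(\sigma_i-\lambda_i)}{\lambda_i}\Big)\le\prod_i(1+4\rho\eta_i^2).$$
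Therefore $8\rho\xi^2=1-b^2\le\frac12\log b^{-4}\le2\rho|\eta|^2$, as claimed.

*Step 4: if $s\ge0$, $\log a\ge s$ and $|\eta|\ge2s$, then $\Delta^2\ge3s^2$.* By (A14), $c\le c_0:=(1+4s^2)^{-1/4}$. Also $e^sc_0\ge1$. On the region $a\ge e^s$, $b\le1$, the function $a^2+b^2-2abc_0$ is thus increasing in $a$ and decreasing in $b$. Hence
$$\Delta^2\ge(e^s-1)^2+2e^s(1-c_0).$$
We have $(e^s-1)^2\ge s^2e^s$, and concavity of the fourth root gives $1-c_0\ge s^2/(1+4s^2)$. It remains to check that $e^s(3+4s^2)\ge3(1+4s^2)$. This holds because
$$\big(1+s+\tfrac12s^2\big)(3+4s^2)-3(1+4s^2)=s\big(3-\tfrac{13}2s+4s^2\big)+2s^4,$$
and the quadratic on the right has negative discriminant. Taking $s=\xi$ settles Case I.

*Step 5: Case II.* Here $W$ may be indefinite, but $\tilde P=P/(1-r)\succeq I$. Mark quantities computed from $\tilde P$ with a tilde. Step 3 gives $|\tilde\eta|\ge2\tilde\xi$.

From $V_P\preceq V_{\tilde P}\preceq V_P/(1-r)$ we get $0\preceq\tilde Z-Z\preceq r(I-Z)\preceq2rI$. The number $\sqrt{8\rho}\,\xi$ is the root mean square norm of $\psi_y-E_y\psi_y$, and centering does not increase a root mean square norm. By the triangle inequality, (A2) and (A9),
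$$8\rho(\tilde\xi-\xi)^2\le E_y\|\tilde\psi_y-\psi_y\|^2\le\tfrac12\|R^{1/2}(\tilde Z-Z)\|_{\rm F}^2\le2\rho pr^2.$$

The $\sigma_i$ are the min–max values of $v^{\mathsf T}(Q^2+\Omega)v/v^{\mathsf T}(Q+\Omega)v$. Since $\tilde Q=(1-r)Q$, we have $(1-r)^2\le\tilde\sigma_i/\sigma_i\le(1-r)^{-1}$ and $\tilde\lambda_i=(1-r)\lambda_i$. So $\log(\sigma_i/\lambda_i)$ changes by at most $4r$.

If $|\eta|<2\xi$, then $|\eta|\le\sqrt p/2$ by Step 1. The arguments of $\sinh$ defining $\eta$ and $\tilde\eta$ then lie in a bounded interval depending only on $p$, so $|\tilde\eta-\eta|\le C_pr$. Whether or not $|\eta|<2\xi$, we conclude that $|\eta|\ge2\xi-C_pr$. Apply Step 4 with $s=\max\{\xi-C_pr,0\}$, after enlarging $C_p$ if necessary. □

From now on, $\kappa$ denotes constants that may change from line to line. They are absolute in Case I, and depend only on $p$ and an upper bound for $\rho$ in Case II.

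**Lemma 8.** *In Cases I and II, if $\tau\ge1$, then*
$$\delta_{\rm s}^2\le\kappa\theta r^2\tau,\qquad D_{\rm s}\le\kappa\theta(1+u),\tag{A16}$$
$$a^2\ge\kappa^{-1}(1+u)\sqrt{r\tau},\qquad4\log a\ge\log(1+r\tau/2)-\kappa r,\tag{A17}$$
$$\delta_{\rm d}\ge\Delta-\kappa r(1+a).\tag{A18}$$
*In Case II, put $\Xi=KRK^{\mathsf T}$ and $m=\operatorname{tr}M$. Then, for every $G$,*
$$\delta_{\rm s}^2\le\frac{r^2(1+2\rho)^p}{2\sqrt{\det V}}\operatorname{tr}\big[B^{\mathsf T}\Xi^{-1}B(M+I)\big]\le2\rho(1+2\rho)^p\,r\min\{p,\,r(m+p)\}.\tag{A19}$$

*Proof.* Note that $\min\{1,\rho\}\le2\theta$. By (A8), $1-b^2\le\min\{1,\rho u\}\le2\theta(1+u)$. For (A16) it is therefore enough to bound $\delta_{\rm s}$.

*Case I.* By (A11), $Be=B_0e'$, where $e'=e-WH^{\mathsf T}V_P^{-1}He$. We have $e'\in\mathcal E$ and $He'=VV_P^{-1}He$. Using $\Sigma\succeq B_0$, (A4) and $V\preceq V_P$, we get
$$|\Sigma^{-1/2}Be|^2\le e'^{\mathsf T}B_0e'\le\rho\,e^{\mathsf T}H^{\mathsf T}V_P^{-1}He.$$
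Jensen's inequality, (A2) and (A3) now give $\delta_{\rm s}^2\le\rho ru$. Also $\delta_{\rm s}^2\le2r^2$ by (A5). Since $u\le r\tau$, (A16) follows.

Let $w_i=\zeta_i/(1-\zeta_i)$. These are the eigenvalues of $V^{-1/2}HWH^{\mathsf T}V^{-1/2}$, so $\sum w_i\ge r(1-r)\tau$ and
$$a^4=\prod_i(1+w_i)\ge1+r(1-r)\tau.\tag{A20}$$
This inequality uses only that $G$ is additive. Moreover, $\sum w_i\le u(1+\max w_i)$ and $1+w_i\ge e^{\zeta_i}$. Hence
$$a^4\ge(1+\max w_i)\,e^{u-1}\ge\frac{r\tau\,e^{u-1}}{2(1+u)}\ge\kappa^{-1}r\tau(1+u)^2.$$
This proves (A17). Finally, (A18) follows from (A5) and
$$h_{\rm d}-\gamma=(\gamma_{\rm d}-\gamma)+r(g_{\rm d}-\gamma_{\rm d}).\tag{A21}$$

*Case II.* Take independent $x\sim F$ and $x'\sim G$. Then $g_{\rm s}-\gamma=E(\phi_{Bx',\Xi}-\phi_{Bx,\Xi})$. Since $Q\preceq2I$,
$$\|\phi_{0,\Xi}\|^2=\frac{\det(I+RQ)}{\sqrt{\det V}}\le\frac{(1+2\rho)^p}{\sqrt{\det V}}.$$
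Jensen's inequality and (A2) give the first bound in (A19). For the second, $B=KRQ$ implies $B^{\mathsf T}\Xi^{-1}B=QRQ\preceq2\rho Q$. By (2), $\operatorname{tr}[Q(M+I)]\le2\min\{p/r,\,m+p\}$. This proves (A19). Since $m\le(1+\rho)(\tau+p)$ and $\rho\le\kappa\theta$, (A16) follows.

By (2), $V_P\succeq(1-r)(V+rM)$, so $a^4\ge(1-r)^p(1+r\tau)$. As $u\le p$, this proves (A17).

For (A18) we first show that
$$\sup(\gamma-\gamma_{\rm d})\le C_p\|\gamma\|_{L_2}\|\gamma-\gamma_{\rm d}\|_{L_2}.\tag{A22}$$
Both sides scale alike under affine maps. We may thus take $\gamma=\phi$ and $\gamma_{\rm d}=\phi e^{-\ell}$, where $\ell\ne0$ is a polynomial of degree at most two. The quantity $n=\sup\phi|\ell|$ is a norm on such polynomials, and the left side of (A22) is at most $\min\{n,1\}$. On the other hand,
$$|1-e^{-\ell}|\ge\tfrac12\min\{n,1\}\min\{|\ell|/n,1\}.$$
The integral $\int\phi^2\min\{|\ell|/n,1\}^2$ is a positive continuous function of $\ell/n$, which ranges over a compact sphere. It is therefore bounded below, and (A22) follows.

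We may assume $\Delta>0$ and $g_{\rm d}\in L_2$, since otherwise (A18) is trivial. As $g_{\rm d}$ is a probability density, (A22) gives $\langle g_{\rm d},\gamma_{\rm d}-\gamma\rangle\ge-C_pb\Delta$. Taking the inner product of (A21) with $\gamma_{\rm d}-\gamma$, we find
$$\delta_{\rm d}\Delta\ge\Delta^2-ra\Delta-C_prb\Delta.$$
This proves (A18). □

## APPENDIX B

## Proofs of the theorems

### *Proof of Theorem 1*

*Part (i).* Assume $\tau\ge1$. By (A17), there is a constant $L$ such that $a\ge4$ whenever $r\tau\ge L$. Then $D_{\rm d}\ge\delta_{\rm d}^2\ge a^2/16$ by (A7). Together with (A16) and (A17), this gives
$$D_{\rm s}/D_{\rm d}\le\kappa\theta/\sqrt{r\tau}.$$
Enlarge $L$ so that the right side is at most $\theta$. Both bounds in (5) then hold for $r\tau\ge L$.

Now let $r\tau\le L$, so that $\log(1+r\tau/2)\ge r\tau/(2+L)$. For $\tau$ larger than a constant, (A17) gives $\log a\ge r\tau/(16+8L)$. In particular $a\ge1$, and
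$$\Delta\ge a-b\ge a(1-a^{-1})\ge\frac{a\,r\tau}{32+16L}.$$
Hence $r\le ra\le\kappa\Delta/\tau$. Substitute this into (A18), Lemma 7 and (A16). For large $\tau$ we obtain
$$\delta_{\rm d}^2\ge\Big(1-\frac\kappa\tau\Big)\Delta^2,\qquad1-b^2\le\frac{8\rho}3\Big(1+\frac\kappa\tau\Big)\Delta^2,\qquad\delta_{\rm s}^2\le\frac{\kappa\theta}\tau\Delta^2.$$
By (A6),
$$\frac{D_{\rm s}}{D_{\rm d}}\le\frac{1-b^2}{1-b^2+\delta_{\rm d}^2}+\frac{\delta_{\rm s}^2}{\delta_{\rm d}^2}\le\theta\,\frac{1+2\kappa/\tau}{1-\kappa/\tau}\le\theta\Big(1+\frac C\tau\Big)$$
for $\tau\ge C$, if $C$ is large enough. This is at most $2\theta$, so the second bound in (5) also holds once $C\ge2\sqrt L$.

*Part (ii).* We compute the limit $r\to0$ for $G=N(t,S)$ and fixed $U$. For $H=I$, the derivatives and their leading terms in $|t|$ appear in Appendix B of LBS. We need general $H$ and the lower-order terms.

Put $\Gamma=M-I$, so that $W=r\Gamma+O(r^2)$. By (A10) and (A11), $\Sigma=B_0+O(r^2)$ and
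$$\lim_{r\to0}\frac{1-b^2}{r^2}=\tfrac12\operatorname{tr}\big[\Gamma B_0\Gamma(I-B_0)\big].\tag{B1}$$
The identity $APA^{\mathsf T}=BPB^{\mathsf T}+KRK^{\mathsf T}$ gives $AA^{\mathsf T}-\Sigma=BWB^{\mathsf T}-AWA^{\mathsf T}$. Set
$$v=(B_0^{1/2}-U)t,\qquad\Lambda=B_0^{1/2}\Gamma B_0^{1/2}-U\Gamma U^{\mathsf T},\qquad S'=I+B_0^{1/2}(S-I)B_0^{1/2}.$$
Note that $\operatorname{tr}\Lambda=-\tau$. All the Gaussian parameters are smooth in $r$. In the coordinates $z=B_0^{-1/2}x$ we therefore have the $L_2$ limits
$$\frac{h_{\rm s}-\gamma}r\to\phi_{B_0^{1/2}t,\,S'}-\phi,\qquad \frac{h_{\rm d}-\gamma}r\to\phi_{Ut,\,USU^{\mathsf T}}+\Big[v^{\mathsf T}z+\tfrac12(z^{\mathsf T}\Lambda z+\tau)-1\Big]\phi.$$

Let $|t|\to\infty$ with the other parameters fixed. The cross terms in the squared norms are bounded by a polynomial in $|t|$ times a Gaussian factor, so they vanish. Also, $\phi^2/\|\phi\|_{L_2}^2$ is the density of $N(0,I/2)$. Computing the mean and variance of the bracket under this law gives
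$$\lim_{r\to0}\delta_{\rm s}^2/r^2=1+(\det S')^{-1/2}+o(1),\tag{B2}$$
$$\lim_{r\to0}\delta_{\rm d}^2/r^2=(\det S)^{-1/2}+\Big(\frac\tau4-1\Big)^2+\frac{\|\Lambda\|_{\rm F}^2}8+\frac{|v|^2}2+o(1).\tag{B3}$$

Now take $S=I$ and $t$ as in the theorem. Then $t^{\mathsf T}B_0t=\beta|t|^2$ and $\tau=(1-\beta)|t|^2$. Choose $U$ with $Ut=\beta^{-1/2}B_0^{1/2}t$. The limit (B1) equals $\rho\tau^2/2$, and
$$\|\Lambda\|_{\rm F}=\tau,\qquad|v|^2=\frac{1-\sqrt\beta}{1+\sqrt\beta}\,\tau.$$
Thus
$$\lim_{r\to0}\frac{D_{\rm s}}{D_{\rm d}}=\frac{\frac\rho2\tau^2+O(1)}{\big(\frac\rho2+\frac3{16}\big)\tau^2-\frac{\sqrt\beta}{1+\sqrt\beta}\,\tau+O(1)},$$
which proves (ii).

*Part (iii).* Here $W=r(1-r)tt^{\mathsf T}$. With $w=r(1-r)\tau\ge1/2$, the only nonzero eigenvalue of $Z$ is $\zeta=w/(1+w)\ge1/3$. The matrix $\Sigma-B_0$ has rank one and (A12) is an equality, so $b^{-4}=1+\rho\zeta^2$. Hence
$$D_{\rm s}\ge1-(1+\rho/9)^{-1/2}\ge\frac\rho{2\rho+18}\ge\frac\theta{48}.$$
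By positivity, $D_{\rm d}\le1+\|h_{\rm d}\|^2\le1+a^2=1+\sqrt{1+w}\le3\sqrt{r\tau}$. This proves (iii). □

### *Proof of Theorem 2*

Since $H=I$, the matrix $Z$ is similar to $V_P^{-1/2}WV_P^{-1/2}$. As $V_P\succeq I/2$, we have $\sum\zeta_i^2\le4\|W\|_{\rm F}^2\le4r^2(m+p)^2$. By (A6), (A8) and (A19),
$$D_{\rm s}\le4\rho(1+2\rho)^p(m+p)^2r^2.\tag{B4}$$

If $G$ has no square integrable density, then $D_{\rm d}=\infty$ and there is nothing to prove. Otherwise let $g$ be its density, let $f_r=(1-r)\phi+rg$, and put
$$\nu_r=\inf_\psi\frac{\|f_r-\psi\|_{L_2}}{\|\psi\|_{L_2}},$$
where $\psi$ ranges over all Gaussian densities. The map (DET) is affine and invertible, and such maps preserve this ratio. Hence $D_{\rm d}\ge\nu_r^2$ for all $R$ and $U$. By (B4), it remains to show that $\inf_r\nu_r/r>0$.

Suppose not. Then there are $r_n\to r_*\in[0,1/2]$ and Gaussian densities $\psi_n$ for which the ratio is $o(r_n)$. The norms of $f_{r_n}$ are bounded, hence so are those of $\psi_n$. Thus $\|f_{r_n}-\psi_n\|_{L_2}=o(r_n)$.

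It follows that $\psi_n\to f_{r_*}$ in $L_2$, and therefore weakly as probability distributions. A weak limit of Gaussians is Gaussian, and the parameters converge. The first hypothesis forces $r_*=0$. The difference $\vartheta_n$ between the parameters of $\psi_n$ and $(0,I)$ then tends to zero.

Let $\mathcal L$ be the derivative at $(0,I)$ of the map $(\mu,S)\mapsto\phi_{\mu,S}\in L_2$. It is injective, and its finite-dimensional range consists of functions $\phi$ times a polynomial of degree at most two. We have
$$\mathcal L\vartheta_n+O(|\vartheta_n|^2)=\psi_n-\phi=r_n(g-\phi)+o(r_n).$$
Hence $\vartheta_n=O(r_n)$, and $g-\phi$ lies in the range of $\mathcal L$. This contradicts the second hypothesis. □

### *Proof of Theorem 4*

If $\tau\ge\tau_0(r)$, then (A20) gives $(1-r)a\ge1+\sqrt2\,r$. By (A7) and (A5), $\delta_{\rm d}\ge\sqrt2\,r>\delta_{\rm s}$. So $D_{\rm s}<D_{\rm d}$ by (A6). None of these steps requires injectivity of $H$.

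For the example, fix $\tau=9.64$. Let $p=k+1$, let $H$ select the first $k$ coordinates, and take $R=\varepsilon I$ and $U=I$. Let $G=N(t,S)$, with $t$ on the last axis and
$$S=I+\frac{(1+\varepsilon)\tau}k\,H^{\mathsf T}H.$$
This $G$ is additive and has the stated value of $\tau$. In (B2) and (B3),
$$v=0,\qquad\Lambda=-\frac\tau kH^{\mathsf T}H,\qquad S'=I+\frac{\varepsilon\tau}kH^{\mathsf T}H.$$
Let $|t|\to\infty$, then $\varepsilon\to0$, then $k\to\infty$. The quantity (B2) tends to $2$, while (B3) tends to
$$e^{-4.82}+1.41^2<0.0081+1.9881<2.$$
Thus (B3) is smaller than (B2) for some finite $k$, $\varepsilon>0$ and $t$. For these parameters, (A6) gives $D_{\rm d}<D_{\rm s}$ for all small $r$. □

### *Proof of Theorem 5*

Take $G=N(0,sI)$ and let $s\to\infty$. Then $Z\to I$. By (A7), $D_{\rm d}\to\infty$ uniformly in $U$. By (A9), $b^2\to(\det V)^{-1/2}$, so $\sup_GD_{\rm s}\ge D^*$.

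For any $G$ we have $Z^2\preceq I$, so (A9) gives $1-b^2\le D^*$. Adding (A19) completes part (i).

For part (ii), by (A6) we must show that $\delta_{\rm s}^2\le b^2-(\det V)^{-1/2}$. Here $B=RV_P^{-1}$, $K=I-B$ and $BR=RB^{\mathsf T}=BV_PB^{\mathsf T}$. Expanding $\Sigma$, we find
$$R-\Sigma=B(2P+R-I)B^{\mathsf T}\succeq r\,B(M+I)B^{\mathsf T}.$$
The last step uses (2) and $r\le1/3$, which give $2P-I\succeq(1-2r)I+2r(1-r)M\succeq r(I+M)$.

Moreover,
$$R^{-1/2}\Xi R^{-1/2}=(I+R^{1/2}QR^{1/2})^{-2}\succeq(1+2\rho)^{-2}I,$$
so $R^{-1}\succeq(1+2\rho)^{-2}\Xi^{-1}$. For positive definite $X$ we have $(\det X)^{-1/2}\ge1+\frac12\operatorname{tr}(I-X)$. With $X=R^{-1/2}\Sigma R^{-1/2}$, this yields
$$b^2-\frac1{\sqrt{\det V}}=\frac{(\det X)^{-1/2}-1}{\sqrt{\det V}}\ge\frac{r(1+2\rho)^{-2}}{2\sqrt{\det V}}\operatorname{tr}\big[B^{\mathsf T}\Xi^{-1}B(M+I)\big].$$
By the first bound in (A19), the right side is at least $\delta_{\rm s}^2$ when $r(1+2\rho)^{p+2}\le1$. □
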